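\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\smin}{s_{\min}}
\newcommand{\Cooled}{\emph{Cooled-Scaling}}
\newcommand{\RightAlign}{\emph{Right-Align}}

\title{\textbf{Range-Only Localisation in Population Protocols}\\
A Time--Memory Barrier for Exact Labels and\\
Fast Cooling for Well-Spread Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
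\maketitle

\begin{abstract}
We study $n$ anonymous agents at fixed points of $\R^d$ that meet in uniformly
random pairs, measure only the distance between them, and must agree on
coordinates. The known population protocols for this task are exact and take
polynomial parallel time. First, we prove that exactness forces polynomial time
for every fixed $d\ge2$. Suppose that each agent has a constant number of real
registers and that transitions are Lipschitz on countably many pieces, as all
arithmetic programs are. Then, for almost every configuration, exact
localisation takes $\Omega((n/\log^3n)^{(d-1)/(4d-2)})$ parallel time, even with
error-free measurements, identifiers and unlimited discrete memory. Second, we
show that approximation is exponentially faster for large well-spread
populations, meaning those in a unit ball with covariance bounded below by a
known constant. With exact communication and unbiased sub-exponential errors of
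size $\sigma=O(1)$ in the squared distances, a uniform leaderless protocol with
$O(d^2)$ real registers converges with probability 1. With high probability it
locates every agent to within $\varepsilon$ in
$O(\log^2(n/\varepsilon)+\sigma^2\varepsilon^{-2}\log(n/\varepsilon))$ parallel
time. For Gaussian range errors of fixed variance, its error is minimax-optimal
from time $O(\log^2n)$ to any polynomial time. Third, well-spread populations on
the line can be localised exactly from error-free distances in $O(\log^2n)$
parallel time. The barrier therefore begins in the plane.
\end{abstract}

\section{Introduction}

In a population protocol, indistinguishable agents with little memory compute by
meeting two at a time \cite{Angluin}. The spatial version of the model
\cite{Spatial} places the agents at fixed points of $\R^d$, gives each a fixed
number of real registers, and lets an interacting pair make a geometric query. A
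\emph{vector query} returns the displacement between the two agents. A
\emph{distance query} returns only its length, which we call the \emph{range}.
In the localisation problem, every agent must compute a label in $\R^d$ so that
the labels form an isometric copy of the true positions.

Pairs are drawn independently and uniformly at random, and one unit of
\emph{parallel time} consists of $n$ interactions. A single value reaches all
agents in $\Theta(\log n)$ parallel time, so polylogarithmic time is the usual
standard of efficiency. We ask whether localisation from ranges can meet this
standard, and whether it can do so when every measurement is noisy.

\subsection{Exact localisation from ranges}

G\k asieniec, Kuszner, Latif, Parasuraman, Spirakis and Stachowiak
\cite{Spatial} solve localisation with vector queries in $O(\log n)$ parallel
time. With distance queries they use multilateration: an agent fixes its label
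after meeting $d+1$ agents that already have theirs. For points in general
position and a given leader, this multi-contact epidemic takes
$O(n(\log n/n)^{1/(d+1)})$ parallel time, which they improve to
$O((n\log n)^{1/3})$ on the line. We know of no faster protocol in this model,
and of no earlier lower bound beyond the trivial $\Omega(\log n)$.

The gap is not caused by a shortage of measurements. After $O(\log n)$ parallel
time the graph of measured pairs is globally rigid \cite{Lew}, so the ranges
seen so far determine a generic configuration. A lower bound must show that
agents with few registers cannot combine these ranges, however they encode and
forward them.

\subsection{Persistent errors and local cooling}

G\k asieniec, Kuszner, Spirakis and Stachowiak \cite{Cooling} add fresh errors
to every interaction and replace exact stabilisation by convergence. For
\emph{signed} displacements on the line, they prove that updates with locally
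decreasing gains converge to the true positions up to translation. Their rates
are asymptotic for a fixed population. They list sharp finite-time bounds and
guarantees uniform in $n$ as open directions. Higher dimensions and tolerance of
errors are also raised in \cite{Spatial}.

Unsigned ranges make the problem nonlinear. In sensor networks, noisy ranges
have been handled with the help of anchors \cite{Khan}. The closest anchor-free
method is the distributed on-line multidimensional scaling of Morral and Bianchi
\cite{Morral}. It uses the value of $n$ and a common step size. Under a
boundedness assumption it is shown to converge to eigenvectors of the Gram
matrix, not necessarily the principal ones, without a finite-time bound.

Our results give a second reason for the convergent viewpoint of
\cite{Cooling}. Beyond one dimension, a fast range-only protocol with few
registers must give up exact labels even when there is no noise.

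\subsection{From multilateration to iterative scaling}

The lower bound differentiates each agent's registers with respect to the
positions, a device that goes back to Abelson \cite{Abelson}. We then reveal a
small subspace of gradients, modulo which almost all interacting pairs hold
independent information. This is a linear-algebraic analogue of the pinning
lemmas of \cite{Montanari,Raghavendra}. Since the subspace depends on the whole
execution, we need concentration for all subspaces at once. We obtain it from a
martingale form of the zero-pattern argument of R\'onyai, Babai and Ganapathy
\cite{Ronyai}. What remains of an arbitrary protocol is a $d$-contact epidemic
from a small set of seeds, and such sets do not infect a sparse random graph
\cite{Feige}.

The fast protocol improves all labels together. It performs classical scaling
\cite{Torgerson} by a sampled power iteration, in the tradition of
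\cite{Kempe,Korada,Hardt}. The normalisation is the Nystr\"om formula
\cite{Halko}, and sampling residuals rather than raw data is familiar from
matrix completion \cite{Jain,Kelner}. Coordination uses logical clocks
\cite{Lamport} and pairwise averaging \cite{Boyd}. Our task here is to make
these ingredients work from a blank start, without knowledge of $n$, and with an
error bound for every agent.

\subsection{Contributions}

We prove three results, each for a fixed dimension and all sufficiently large
$n$. Regular protocols and $\lambda$-spread configurations are defined in
Section~\ref{sec:model}.

\begin{enumerate}
\item \textbf{A polynomial barrier for exact labels (Section~\ref{sec:lower}).}
Let $d\ge2$. For almost every configuration, a regular protocol with a constant
number of real registers needs $\Omega((n/\log^3n)^{(d-1)/(4d-2)})$ parallel time
to localise exactly (Theorem~\ref{thm:lower}). In the plane this is
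$\Omega(n^{1/6}/\sqrt{\log n})$. The bound stays polynomial with $n^{1/3-\delta}$
registers, for any fixed $\delta>0$. Hence the exact protocols of \cite{Spatial}
cannot be accelerated to polylogarithmic time.

\item \textbf{Fast localisation from noisy ranges (Section~\ref{sec:upper}).}
Assume a $\lambda$-spread configuration with $\lambda$ a known constant, exact
communication, and unbiased squared-range readings with sub-exponential noise
level $\sigma=O(1)$. The labels of \Cooled{} converge with probability 1. With
high probability, their largest error is
$O(e^{-c\sqrt k}+\sigma\sqrt{\log(nk)/k})$ at all parallel times
$k\ge C\log^2n$, with constants independent of $n$ (Theorem~\ref{thm:upper}).
For Gaussian range errors of fixed variance, this is optimal up to a constant
factor while $k\le n^{O(1)}$ (Theorem~\ref{thm:minimax}).

\item \textbf{Exact labels on the line (Section~\ref{sec:line}).}
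For $d=1$, error-free ranges and $\lambda$-spread configurations, the labels can
be made to stabilise exactly in $O(\log^2n)$ parallel time with high probability
(Theorem~\ref{thm:line}). The condition $d\ge2$ in the first result is therefore
necessary.
\end{enumerate}

The first two results apply to the same inputs. Independent uniform points in a
ball of radius $1/2$ avoid any given null set with probability 1, and are
$\lambda$-spread with high probability for some $\lambda=\lambda(d)$. For these
inputs, with $d\ge2$ and no noise, accuracy $n^{-100}$ costs $O(\log^2n)$ time
while exactness costs $n^{\Omega(1)}$.

\subsection{Organisation}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lower}--\ref{sec:line}
state the three results and the main lemmas behind them, and
Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the
appendices.

\section{Model and probabilistic preliminaries}
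\label{sec:model}

The agents occupy a configuration $p=(p_1,\ldots,p_n)\in\R^{dn}$, with ranges
$\rho_{ij}=|p_i-p_j|$. Interaction $t=0,1,\ldots$ selects a uniformly random
ordered pair of distinct agents, the initiator and the responder. We write
$\F_t$ for the history of the first $t$ interactions and $k=t/n$ for parallel
time. Logarithms are natural, $\avg_i$ means $n^{-1}\sum_i$, and a bar denotes
this average. For matrices, $\|\cdot\|$ is the operator norm and $\smin$ is the
least singular value.

\subsection{Regular protocols}

A state consists of a discrete part, taken from a countable set, and $m\ge d$
real registers. Of these, $d$ hold the label $x_i(t)$. Initial states are fixed
and do not depend on $p$. A transition computes the new states of both agents
from their old states, one range reading, and finitely many fair coins, whose
number may depend on the discrete states. States are communicated without error
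throughout the paper.

A protocol is \emph{regular} if the following holds for each choice of the two
discrete states and the coins. The space $\R^{2m+1}$ of real inputs splits into
countably many pieces, on each of which the new discrete states are constant and
the new registers are Lipschitz functions of the inputs. The Lipschitz constants
are unrestricted.

Every halting program built from arithmetic, roots, comparisons, rounding and
smooth functions is regular. Indeed, each operation is Lipschitz on countably
many pieces, and there are countably many finite runs. Semialgebraic maps are
regular too, by cell decomposition. This covers the protocols of \cite{Spatial}
and all protocols below. Some such condition is needed for $m$ to be meaningful,
since interleaving digits would pack any number of reals into one register.

A set of agents is \emph{exact} at time $t$ if $|x_i(t)-x_j(t)|=\rho_{ij}$ for
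all its members $i,j$. Exact localisation means that the whole population is
exact.

\subsection{Geometry and range errors}

For $0<\lambda\le1$, a configuration is \emph{$\lambda$-spread} if
\[
 \max_i|p_i-\bar p|\le1,\qquad
 \Sigma:=\avg_i(p_i-\bar p)(p_i-\bar p)^\top\succeq\lambda I.
\]
Readings have \emph{noise level} $\sigma$ if an interaction of $i$ and $j$
returns a number $Z$ with
\begin{equation}\label{eq:noise}
 \E Z=\rho_{ij}^2,\qquad \E\exp\bigl(|Z-\rho_{ij}^2|/\sigma\bigr)\le2.
\end{equation}
The law of $Z$ may depend on the pair, and readings are independent given the
schedule and the coins. The value $\sigma=0$ denotes error-free readings. In
that case it does not matter for regularity whether $\rho_{ij}$ or $\rho_{ij}^2$
is returned.

For example, if the device reports $\widehat\rho=\rho_{ij}+N(0,s^2)$ with known
$s\le1$, then $Z=\widehat\rho^{\,2}-s^2$ has noise level $O(s)$. If the variance
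is a known affine function $s_0^2+\alpha\rho_{ij}$, as in an example of
\cite{Cooling}, one takes $Z=\widehat\rho^{\,2}-\alpha\widehat\rho-s_0^2$.

\subsection{Stochastic tools}

We use Bernstein's inequality \cite[Theorem~2.8.2]{Vershynin} and a direct
consequence of the Berry--Esseen theorem \cite{Shevtsova}. In both statements
$\alpha$ is a nonzero deterministic vector of weights.

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $X_l$ be independent and centred, with $\E e^{|X_l|/B}\le2$. There is an
absolute constant $C$ such that, for every $h>0$, with probability at least
$1-2e^{-h}$,
\[
 \Bigl|\sum_l\alpha_lX_l\Bigr|\le CB\bigl(|\alpha|_2\sqrt h+|\alpha|_\infty h\bigr).
\]
\end{lemma}

\begin{lemma}[Small balls]\label{lem:smallball}
For independent uniform signs $\epsilon_l$, every $b\in\R$ and every $x\ge0$,
\[
 \Pp\Bigl(\Bigl|b+\sum_l\alpha_l\epsilon_l\Bigr|\le x\Bigr)
 \le\frac{x+2|\alpha|_\infty}{|\alpha|_2}.
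\]
\end{lemma}

\section{A polynomial barrier for exact localisation}
\label{sec:lower}

In this section readings are error-free. The transition rule may also depend on
$n$, on $t$, and on the indices of the two agents. Thus identifiers, a leader
and a global clock are all available.

\begin{theorem}[Time--memory trade-off]\label{thm:lower}
For every $d\ge2$ there are $c,C,n_0>0$ with the following property. Let
$n\ge n_0$, fix a regular protocol with $m$ real registers, and let $T$ be an
integer with
\begin{equation}\label{eq:T}
 \log n\le T\le c\left(\frac{n}{(m\log n)^3}\right)^{\frac{d-1}{4d-2}}.
\end{equation}
For Lebesgue-almost every $p\in\R^{dn}$, with probability at least $1-n^{-2}$,
every set that is exact at some time $t\le nT$ has size less than
\[
 C(m\log n)^{3/2}\,T\sqrt n\ \le\ n/T.
\]
In particular, the population is not exactly localised at any parallel time up
to $T$.
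\end{theorem}

The exceptional null set depends on the protocol. Put $N=nT$. The lemmas below
and the theorem are proved in Appendix~\ref{app:lower}.

\subsection{Linearisation}

Let $P_i\subset\R^{dn}$ be the $d$-dimensional coordinate subspace of agent $i$.
Let $a_{ij}\in P_i$ be the vector whose $i$th block is $p_i-p_j$. The gradient
of $\rho_{ij}^2/2$ is $a_{ij}+a_{ji}$.

\begin{lemma}[Gradient subspaces]\label{lem:linear}
For almost every $p$, any $d+1$ positions are affinely independent, and there
are $\F_t$-measurable subspaces $W_i(t)\subseteq\R^{dn}$ such that:
\begin{enumerate}
\item[(W1)] $W_i(0)=\{0\}$ and $\dim W_i(t)\le m$;
\item[(W2)] if $i$ and $j$ meet in interaction $t$, then $W_i(t+1)$ and
$W_j(t+1)$ lie in $W_i(t)+W_j(t)+\spn\{a_{ij}+a_{ji}\}$, and the other subspaces
are unchanged;
\item[(W3)] if $|x_i(t)-x_j(t)|=\rho_{ij}$, then $a_{ij}+a_{ji}\in W_i(t)+W_j(t)$.
\end{enumerate}
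\end{lemma}

Fix such a configuration $p$. The space $W_i(t)$ describes what agent $i$ knows
to first order. Put $U_i(t)=W_i(t)+P_i$, so that $\dim U_i(t)\le2m$.

\subsection{Linked interactions}

We regard a subspace $R\subseteq\R^{dn}$ as information revealed to everybody. A
pair $\{i,j\}$ is \emph{$R$-linked at time $t$} if the images of $U_i(t)$ and
$U_j(t)$ in $\R^{dn}/R$ have a nonzero intersection. Equivalently,
\begin{equation}\label{eq:linked}
 u+u'\in R\quad\text{for some }u\in U_i(t)\setminus R\text{ and }u'\in U_j(t).
\end{equation}
This condition depends on $R$ only through $R\cap(U_i(t)+U_j(t))$. Let $\pi_t(R)$
be the fraction of all pairs that are $R$-linked at time $t$. Let $\Lambda(R)$
count the interactions $t<N$ whose selected pair is $R$-linked at time $t$.

\begin{lemma}[Pinning]\label{lem:pin}
Consider an execution in which no agent takes part in more than $12T$ of the
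first $N$ interactions. For every subspace $R_0$ and integer $q\ge1$ there is
$R\supseteq R_0$ with
\[
 \dim R\le\dim R_0+13mqT,\qquad \sum_{t<N}\pi_t(R)\le\frac{4mN}{q}.
\]
\end{lemma}

The subspace $R$ is chosen after the schedule is known, so $\pi_t(R)$ is not a
conditional probability. The next lemma lets us use it as one.

\begin{lemma}[Concentration for all subspaces]\label{lem:uniform}
Let $n\ge4d^2$, $T\le n$, and let $D\ge1$ be an integer. With probability at
least $1-n^{-4}$, every subspace $R$ of dimension at most $D$ satisfies
\[
 \Lambda(R)\le2\sum_{t<N}\pi_t(R)+40mD\log n.
\]
\end{lemma}

\subsection{Reduction to a multi-contact epidemic}

Call two agents neighbours if they meet during the first $N$ interactions. The
\emph{closure} of a set of agents is obtained by repeatedly adding an agent that
has at least $d$ distinct neighbours in the current set.

\begin{lemma}[Domination]\label{lem:dominate}
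For every execution and every subspace $R$, there is a set of at most
$\dim R+2\Lambda(R)$ agents whose closure contains each agent $i$ that satisfies
$P_i\subseteq W_i(t)+R$ for some $t\le N$.
\end{lemma}

\begin{lemma}[Small sets have small closures]\label{lem:closure}
Let $d\ge2$, $n\ge3$, and let $K_0\ge1$ be an integer. Suppose that
$K=K_0\lceil\log n\rceil\le e^{-6}nT^{-d/(d-1)}$. With probability at least
$1-e^{-K}$, every set of at most $K_0$ agents has a closure of size less than $K$.
\end{lemma}

To combine the lemmas, we reveal the spaces $U_j(t)$ of $d$ members of an exact
set. By (W3), every other member then knows its own position to first order.
Pinning makes linked interactions rare, so the exact set lies in the closure of
a small set.

\section{Noisy localisation by cooled scaling}
\label{sec:upper}

We now describe \Cooled{}. Its rule depends only on $d$ and $\lambda$, through
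the constants
\[
 \beta=\frac{\lambda}{8\sqrt d},\qquad
 \mu=\frac{\lambda^{3/2}}{64d^2},\qquad
 \tau=\frac{\lambda\mu}{8}.
\]
Put $\phi(u)=\max\{u,\tau^2\}^{-1/2}$. On symmetric matrices, $\phi$ acts through
the eigenvalues. All registers and counters start at zero.

\subsection{Clocks, stages and means}

A fair coin declares each interaction to be a \emph{control} or a
\emph{measurement} interaction. Agent $i$ keeps an integer clock $c_i$. A control
interaction begins by setting both clocks to $\max\{c_i,c_j\}+1$. Measurement
interactions leave clocks unchanged.

The clock values are divided into consecutive intervals called \emph{stages}.
These are grouped into \emph{epochs}, indexed by $L=2,4,8,\ldots$. In epoch $L$,
a stage of \emph{weight} $\nu$ has $20\nu L$ clock values, and the weight is 1
unless stated otherwise. An agent performs its local computations when its clock
crosses a stage boundary, in order if it crosses several.

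The subroutine $\Mean(v)$ takes two stages. On entry, agent $i$ copies its vector
or matrix $v_i$ into a buffer. In the first stage, control interactions replace
both buffers by their average. In the second, they replace both by their
entrywise maximum. The buffer on exit is the result.

\begin{lemma}[Synchronisation]\label{lem:clock}
Let $L\ge16\log n$ and $\eta=e^{-L/16}$. There is an event $\mathcal G_L$ of
probability $1-O(nL\eta)$ on which:
\begin{enumerate}
\item all agents finish epoch $L$ by parallel time $O(L^2)$, and until they do,
any two clocks differ by at most $12L$;
\item every agent initiates at least $\nu L/4$ measurement interactions in each
stage of weight $\nu$ of epoch $L$;
\item every call of $\Mean(v)$ in epoch $L$ returns the same result to all agents,
with entrywise error at most $\eta\max_i|v_i|_\infty$.
\end{enumerate}
This event is determined by the interaction types, the initiators, and the
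responders of control interactions.
\end{lemma}
\noindent Appendix~\ref{app:clock} contains the proof.

\subsection{Protocol and convergence}

Each agent has a working vector $z_i\in\R^d$. A \emph{round of weight $\nu$},
which may be \emph{hot} or \emph{cold}, updates it in four steps.
\begin{enumerate}
\item Draw $g_i$ uniformly from $\{-\beta,\beta\}^d$ if the round is hot, and put
$g_i=0$ if it is cold. Set $w_i=z_i+g_i-\Mean(z+g)$.
\item Wait for one idle stage, and then run a sampling stage of weight $\nu$.
Whenever $i$ initiates a measurement interaction in this stage, with responder
$j$ and reading $Z$, it forms the sample
\begin{equation}\label{eq:sample}
 -\tfrac12\bigl(Z-|w_i-w_j|^2\bigr)w_j.
\end{equation}
It keeps the running average $r_i$ of these samples, with $r_i=0$ if there are
none.
\item Set $y_i=\Mean(ww^\top)\,w_i+r_i-\Mean(r)$.
\item Let $\Gamma$ be the symmetric part of $\Mean(wy^\top)$. The new working
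vector is $z_i^+=\phi(\Gamma)y_i$.
\end{enumerate}

Epoch $L$ resets $z_i$ to zero. It runs $L$ hot rounds of weight 1, then $L$ cold
rounds of weight 1, and then cold rounds of weights $2,4,\ldots,L$. Finally it
computes $G=\Mean(xz^\top)$ from the old labels and publishes the new labels
\begin{equation}\label{eq:publish}
 x_i\leftarrow\Omega z_i,\qquad \Omega=G(G^\top G)^{-1/2},
\end{equation}
with $\Omega=I$ if $G$ is singular. This last step aligns the coordinate frames
of successive epochs. The protocol uses $O(d^2)$ real registers and two unbounded
integer counters. Its register operations are semialgebraic, so it is regular.

\begin{theorem}[Convergence and finite-time error]\label{thm:upper}
Fix $d\ge1$, $0<\lambda\le1$, $\sigma_0>0$ and $a\ge1$. There are $c,C,n_0>0$,
depending only on these parameters, such that the following holds for
$n\ge n_0$, every $\lambda$-spread configuration, and readings of noise level
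$\sigma\le\sigma_0$. With probability 1 there is an orthogonal matrix $Q_\infty$
such that the labels of \Cooled{} satisfy $x_i(t)\to Q_\infty(p_i-\bar p)$ for
all $i$. With probability at least $1-n^{-a}$, simultaneously for all
$k=t/n\ge C\log^2n$,
\begin{equation}\label{eq:rate}
 \max_i\bigl|x_i(t)-Q_\infty(p_i-\bar p)\bigr|
 \le C\left(e^{-c\sqrt k}+\sigma\sqrt{\frac{\log(nk)}k}\right).
\end{equation}
On this event, each accuracy $0<\varepsilon\le1/2$ is reached, and kept, after
parallel time
$O(\log^2(n/\varepsilon)+\sigma^2\varepsilon^{-2}\log(n/\varepsilon))$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To see the mechanism, take $\bar p=0$
and put $M=\avg_ip_iw_i^\top$. With perfect averages, a round would give
$y_i=M^\top p_i$ and $\Gamma=M^\top M$. If $\smin(M)\ge\tau$, then
$z_i^+=(M^\top M)^{-1/2}M^\top p_i$ is an isometric copy of the configuration. If
$\smin(M)<\tau$, the round multiplies $\smin(M)$ by a large constant. The hot
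rounds create a correlation of order $n^{-1/2}$ and amplify it. In the cold
rounds, the bracket in \eqref{eq:sample} shrinks together with the current error,
until only measurement noise remains.

\subsection{Optimality of the error rate}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Fix $d\ge1$ and $0<\lambda\le1/(10d)$, and let $n$ be sufficiently large. Suppose
each interaction returns $\rho_{ij}+N(0,s^2)$, with independent errors and
$0<s\le1$. For every protocol, with any amount of memory, and every parallel time
$k\ge\log n$, there is a $\lambda$-spread configuration for which the following
has probability at least $1/2$. Relative to every isometric copy of the
configuration, some label at time $k$ has error at least
$\frac{s}{16}\sqrt{\log n/k}$.
\end{theorem}

This is a standard application of Fano's inequality; see
Appendix~\ref{app:minimax}. For fixed known $s$ and $C\log^2n\le k\le n^{O(1)}$,
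it matches \eqref{eq:rate} up to a constant factor.

\section{Exact localisation on the line}
\label{sec:line}

On the line, a range and a sign determine a displacement. Approximate labels
supply the sign for pairs that are not too close, and these pairs suffice to run
the \RightAlign{} rule of \cite{Spatial,Cooling}.

\begin{theorem}[Exact labels for $d=1$]\label{thm:line}
Fix $0<\lambda\le1$ and $a\ge1$. There is a regular, anonymous, leaderless
protocol with $O(1)$ real registers, whose rule depends only on $\lambda$, with
the following property. For all sufficiently large $n$, every $\lambda$-spread
configuration on the line, and error-free readings, its labels eventually become
exact and stop changing, with probability 1. With probability at least $1-n^{-a}$
this happens within $O(\log^2n)$ parallel time.
\end{theorem}

The proof is in Appendix~\ref{app:line}. Unlike the $O((n\log n)^{1/3})$ protocol
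of \cite{Spatial}, this one assumes a spread configuration and is not silent,
because its clocks keep running.

\section{Conclusion and open directions}
\label{sec:conclusion}

For well-spread populations and regular protocols with few registers, our results
determine when range-only localisation is possible in polylogarithmic time.
Approximate labels can be obtained this quickly in every fixed dimension, and
exact labels only on the line. Measurement noise adds a cost of the same order,
over polynomial time horizons, as it does for a central observer of all readings.

The barrier concerns real-valued positions. If the coordinates of a
$\lambda$-spread configuration are multiples of $2^{-b}$ and $\sigma=0$, then
Theorem~\ref{thm:upper} lets every squared range be recovered from two labels by
rounding, after $O(\log^2n+b^2)$ parallel time.

The exponent of exact localisation in the plane remains open between $1/6$ and
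the value $2/3$ from \cite{Spatial}. We also do not know whether $\log^2n$ can be
lowered to $\log n$, or whether the dependence on $1/\lambda$ can be made
polylogarithmic. Finally, our protocol does not cover the communication errors
treated in \cite{Cooling}, and we have not analysed it from arbitrary initial
states.

\begin{thebibliography}{99}\small
\bibitem{Angluin} D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer and R. Peralta.
Computation in networks of passively mobile finite-state sensors.
\emph{Distributed Computing} 18 (2006).
\bibitem{Spatial} L. G\k asieniec, \L. Kuszner, E. Latif, R. Parasuraman,
P. Spirakis and G. Stachowiak. Anonymous self-stabilising localisation via
spatial population protocols. arXiv:2411.08434.
\bibitem{Lew} A. Lew, E. Nevo, Y. Peled and O. E. Raz. Sharp threshold for
rigidity of random graphs. \emph{Bull. London Math. Soc.} 55 (2023).
\bibitem{Cooling} L. G\k asieniec, \L. Kuszner, P. Spirakis and G. Stachowiak.
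Cooling noisy population protocols: vanishing-gain averaging and localisation
under persistent errors. arXiv:2611.26266.
\bibitem{Khan} U. A. Khan, S. Kar and J. M. F. Moura. DILAND: an algorithm for
distributed sensor localization with noisy distance measurements. arXiv:0910.2743.
\bibitem{Morral} G. Morral and P. Bianchi. Distributed on-line multidimensional
scaling for self-localization in wireless sensor networks. arXiv:1503.05298.
\bibitem{Abelson} H. Abelson. Lower bounds on information transfer in distributed
computations. \emph{J. ACM} 27 (1980).
\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse
observations. \emph{European Trans. Telecommunications} 19 (2008).
\bibitem{Raghavendra} P. Raghavendra and N. Tan. Approximating CSPs with global
cardinality constraints using SDP hierarchies. \emph{SODA} (2012).
\bibitem{Ronyai} L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of
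zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.} 14 (2001).
\bibitem{Feige} U. Feige, M. Krivelevich and D. Reichman. Contagious sets in
random graphs. \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{Torgerson} W. S. Torgerson. Multidimensional scaling: I. Theory and
method. \emph{Psychometrika} 17 (1952).
\bibitem{Kempe} D. Kempe and F. McSherry. A decentralized algorithm for spectral
analysis. \emph{J. Comput. System Sci.} 74 (2008).
\bibitem{Korada} S. B. Korada, A. Montanari and S. Oh. Gossip PCA.
\emph{SIGMETRICS} (2011).
\bibitem{Hardt} M. Hardt and E. Price. The noisy power method: a meta algorithm
with applications. \emph{NIPS} (2014).
\bibitem{Halko} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure
with randomness. \emph{SIAM Review} 53 (2011).
\bibitem{Jain} P. Jain and P. Netrapalli. Fast exact matrix completion with
finite samples. \emph{COLT} (2015).
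\bibitem{Kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix
completion in almost-verification time. arXiv:2308.03661.
\bibitem{Lamport} L. Lamport. Time, clocks, and the ordering of events in a
distributed system. \emph{Commun. ACM} 21 (1978).
\bibitem{Boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip
algorithms. \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{Shevtsova} I. G. Shevtsova. An improvement of convergence rate estimates
in the Lyapunov theorem. \emph{Doklady Mathematics} 82 (2010).
\bibitem{Evans} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine
Properties of Functions}. CRC Press, 1992.
\end{thebibliography}

\appendix

\section{Exact localisation: proof of the lower bound}
\label{app:lower}

\subsection{Linearisation}

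\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We use three facts from \cite[Section~3.1]{Evans}. A Lipschitz map on a subset of
Euclidean space extends to a Lipschitz map on the whole space. A locally
Lipschitz function is differentiable almost everywhere. Its gradient vanishes
almost everywhere on its zero set.

Take the reading to be $\rho_{ij}$, and fix a Lipschitz extension of every piece
of every transition. A \emph{branch} is a finite list of selected pairs, coin
outcomes and pieces. Composing the extended maps along a branch expresses each
register as a Lipschitz function on $\R^{dn}$. This function gives the true
register value at every $p$ whose execution follows the branch.

There are countably many branches. After discarding a null set, we may therefore
assume that all these functions are differentiable at $p$, and that every
resulting function $|x_i-x_j|^2-\rho_{ij}^2$ that vanishes at $p$ has zero
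gradient there. Affine independence also fails only on a null set.

Let $W_i(t)$ be spanned by the gradients at $p$ of the $m$ register functions of
agent $i$, for the branch followed up to time $t$. It is $\F_t$-measurable, and
(W1) is immediate. For (W2), let $v$ be orthogonal to
$W_i(t)+W_j(t)+\spn\{a_{ij}+a_{ji}\}$. Replacing $p$ by $p+hv$ changes all inputs
of the extended transition by $o(h)$. That map is Lipschitz, so its outputs also
change by $o(h)$. Hence $v$ is orthogonal to all the new gradients. For (W3), the
gradient of $|x_i-x_j|^2$ lies in $W_i(t)+W_j(t)$ and equals $2(a_{ij}+a_{ji})$.
\end{proof}

\subsection{Pinning and uniform concentration}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Write $\dim_RU=\dim(U+R)-\dim R$, which does not increase when $R$ grows. Define
\[
 \Phi(R)=\sum_{t<N}\avg_i\dim_RU_i(t)\in[0,2mN],\qquad
 \mathcal U_j=\sum_{t<N}U_j(t).
\]
The space $W_j$ changes at most $12T$ times, so
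$\dim\mathcal U_j\le d+12mT\le13mT$. If $\{i,j\}$ is $R$-linked at time $t$, then
\[
 \dim_{R+\mathcal U_j}U_i(t)\le\dim_{R+U_j(t)}U_i(t)\le\dim_RU_i(t)-1.
\]
There are $n(n-1)\pi_t(R)$ ordered linked pairs at time $t$, and hence
\[
 \avg_j\bigl[\Phi(R)-\Phi(R+\mathcal U_j)\bigr]\ge\frac12\sum_{t<N}\pi_t(R).
\]
Start from $R_0$. While $\sum_t\pi_t(R)>4mN/q$, add a space $\mathcal U_j$ that
lowers $\Phi$ by more than $2mN/q$. This can happen at most $q$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
\emph{Step 1: few parameters describe the relevant part of $R$.}
For $t<N$ and $i\ne j$, fix an $\F_t$-measurable $dn\times4m$ matrix $B_{t,i,j}$
whose columns span $U_i(t)+U_j(t)$. A \emph{code} is a list of $D$ triples
$(t_l,i_l,j_l)$. Since $N\le n^2$, there are at most $n^{4D}$ codes. For a code
and a parameter $\theta=(\theta_1,\ldots,\theta_D)\in\R^{4mD}$, put
\[
 R_t(\theta)=\spn\{B_{t_l,i_l,j_l}\theta_l:\ t_l\le t\}.
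\]
Given an execution and a subspace $R$ of dimension at most $D$, let $R'_t$ be the
sum of the spaces $R\cap(U_i(u)+U_j(u))$ over all $u\le t$ and $i\ne j$. The
spaces $R'_t$ increase and lie in $R$. Extending a basis step by step, and padding
with zero vectors, gives a code and a parameter with $R_t(\theta)=R'_t$ for all
$t<N$. The spaces $R'_t$ and $R$ have the same intersection with every
$U_i(t)+U_j(t)$. By \eqref{eq:linked}, they link the same pairs at time $t$.

It therefore suffices to treat each code, simultaneously for all $\theta$. Fix a
code. Let $\pi_t(\theta)$ be the fraction of pairs that are $R_t(\theta)$-linked
at time $t$, and let $\chi_t(\theta)$ indicate that the selected pair is one of
them.

\emph{Step 2: cells and weights.}
Whether $\{i,j\}$ is linked is determined by the dimensions of $R_t(\theta)$ and
of its sums with $U_i(t)$, with $U_j(t)$, and with both. Each is the rank of a
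matrix with $dn$ rows whose entries are affine in $\theta$. A real matrix has rank
less than $r$ exactly when the squares of its $r\times r$ minors sum to zero.
Thus the set of linked pairs at time $t$ is determined by which members of an
$\F_t$-measurable list of polynomials vanish at $\theta$. The degrees in this
list sum to at most $4\binom n2\cdot dn\cdot2dn\le n^5=:b$.

Let $\mathcal P_t$ partition $\R^{4mD}$ according to the vanishing of all
polynomials listed at times before $t$. Then $\mathcal P_{t+1}$ is
$\F_t$-measurable, and $\pi_u$ and $\chi_u$ are constant on its cells for $u\le t$.

For $X\subseteq\R^{4mD}$, let $H_X(\ell)$ be the dimension of the space of
functions on $X$ given by polynomials of degree at most $\ell$. Let $f$ have
degree at most $\delta\le\ell$, and split $X$ into $X_0=X\cap\{f=0\}$ and
$X_1=X\setminus X_0$. Restriction to $X_0$ has an image of dimension
$H_{X_0}(\ell)$. Its kernel contains the functions $fg$ with
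$\deg g\le\ell-\delta$, which form a space of dimension $H_{X_1}(\ell-\delta)$.
Hence
\[
 H_X(\ell)\ge H_{X_0}(\ell-\delta)+H_{X_1}(\ell-\delta).
\]
Applying this to each polynomial of time $t$ gives, for $X\in\mathcal P_t$ and
$\ell\ge b$,
\begin{equation}\label{eq:weights}
 \sum_{X'\in\mathcal P_{t+1},\ X'\subseteq X}H_{X'}(\ell-b)\le H_X(\ell).
\end{equation}

\emph{Step 3: a supermartingale.}
Define
\[
 Y_t=\sum_{X\in\mathcal P_t}H_X\bigl((N-t)b\bigr)
 \exp\Bigl(\sum_{u<t}\bigl(\chi_u(X)-2\pi_u(X)\bigr)\Bigr).
\]
The selected pair is uniform given $\F_t$. On each cell of $\mathcal P_{t+1}$,
\[
 \E[e^{\chi_t-2\pi_t}\mid\F_t]=(1+(e-1)\pi_t)e^{-2\pi_t}\le1.
\]
Together with \eqref{eq:weights}, this shows that $Y_t$ is a supermartingale.
Counting monomials gives $Y_0\le(Nb+1)^{4mD}\le n^{32mD}$. Every nonempty cell has
$H_X(0)=1$, so
\[
 Y_N\ge\sup_\theta\exp\Bigl(\sum_{t<N}\bigl(\chi_t(\theta)-2\pi_t(\theta)\bigr)\Bigr).
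\]
By Markov's inequality, $Y_N\ge n^{40mD}$ has probability at most $n^{-8mD}$. A
union bound over the codes gives failure probability at most
$n^{4D-8mD}\le n^{-4}$.
\end{proof}

\subsection{The epidemic}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Take as seeds the agents with $P_i\cap R\ne\{0\}$ and both participants of each
$R$-linked interaction. The spaces $P_i$ are independent, so there are at most
$\dim R+2\Lambda(R)$ seeds. Let $A$ be their closure. For $i\notin A$ put
\[
 J_i=\spn\{a_{ij}:\ j\in A\text{ is a neighbour of }i\}.
\]
Agent $i$ has at most $d-1$ neighbours in $A$, so $J_i\ne P_i$. It suffices to
prove that
\begin{equation}\label{eq:invariant}
 P_i\cap(W_i(t)+R)\subseteq J_i\qquad\text{for all }i\notin A\text{ and }t\le N.
\end{equation}
At $t=0$ the left side is $\{0\}$. Suppose that \eqref{eq:invariant} holds at time
$t$, and that $i\notin A$ meets $j$ in interaction $t$. By (W2), any
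$v\in P_i\cap(W_i(t+1)+R)$ can be written as
\[
 v=w_i+w_j+\alpha(a_{ij}+a_{ji})+r,\qquad
 w_i\in W_i(t),\ w_j\in W_j(t),\ \alpha\in\R,\ r\in R.
\]
The vectors $w_i+\alpha a_{ij}-v\in U_i(t)$ and $w_j+\alpha a_{ji}\in U_j(t)$ have
their sum in $R$. The pair is not linked, because $i$ is not a seed, so both
vectors lie in $R$. Consequently
\[
 v-\alpha a_{ij}\in P_i\cap(W_i(t)+R)\subseteq J_i,\qquad
 \alpha a_{ji}\in P_j\cap(W_j(t)+R).
\]
If $j\in A$, then $a_{ij}\in J_i$, and so $v\in J_i$. If $j\notin A$, then
$\alpha a_{ji}\in J_j$ by induction. The space $J_j$ is spanned by at most $d-1$
vectors $a_{jl}$ with $l\in A$, hence with $l\ne i$. Affine independence gives
$a_{ji}\notin J_j$. Thus $\alpha=0$, and again $v\in J_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
If a closure has size at least $K$, stop its construction at size $K$. The
resulting set contains both participants of at least $f=d(K-K_0)\ge K$
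interactions. The probability that such a set exists is at most
\[
 \binom nK\binom Nf\Bigl(\frac Kn\Bigr)^{2f}
 \le\Bigl(\frac{en}K\Bigr)^K\Bigl(\frac{eTK}n\Bigr)^{dK-dK_0}.
\]
Since $(n/(eTK))^{dK_0}\le n^{dK_0}\le e^{dK}$, this is at most
\[
 \bigl[e^{2d+1}T^d(K/n)^{d-1}\bigr]^K\le e^{(7-4d)K}\le e^{-K}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $c\le1$, so that \eqref{eq:T} implies $m\log n\le n^{1/3}$ and $T\le n$.
Set
\[
 q=\Bigl\lceil\sqrt{n/(m\log n)}\Bigr\rceil,\qquad D=14mqT,\qquad
 K_0=\Bigl\lceil D+\frac{16mN}q+80mD\log n\Bigr\rceil.
\]
For an absolute constant $C$, the number $K=K_0\lceil\log n\rceil$ satisfies
$\sqrt n\le K\le C(m\log n)^{3/2}T\sqrt n$. If $c$ is small enough, then
\eqref{eq:T} gives
\[
 C(m\log n)^{3/2}T\sqrt n\le e^{-6}nT^{-d/(d-1)}\le n/T.
\]
The number of interactions of an agent is binomial with mean $2T$. By Chernoff's
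bound, it exceeds $12T$ for some agent with probability at most
$n2^{-12T}\le n^{-7}$. Hence the hypothesis of Lemma~\ref{lem:pin} and the
conclusions of Lemmas~\ref{lem:uniform} and~\ref{lem:closure} all hold with
probability at least $1-n^{-7}-n^{-4}-e^{-K}\ge1-n^{-2}$.

On this event, let $S$ be exact at a time $t\le N$, with $|S|\ge d$. Choose
$S_0\subseteq S$ of size $d$, and put $R_0=\sum_{j\in S_0}U_j(t)$. For large $n$
we have $\dim R_0\le2md\le mT$. Lemmas~\ref{lem:pin} and~\ref{lem:uniform} provide
$R\supseteq R_0$ with $\dim R\le D$ and $\dim R+2\Lambda(R)\le K_0$.

For $i\in S\setminus S_0$ and $j\in S_0$, property (W3) gives
$a_{ij}\in W_i(t)+U_j(t)\subseteq W_i(t)+R$. These $d$ vectors span $P_i$. For
$i\in S_0$ we have $P_i\subseteq R$ directly. By Lemma~\ref{lem:dominate}, $S$
lies in the closure of at most $K_0$ agents. Lemma~\ref{lem:closure} gives
$|S|<K$.
\end{proof}

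\section{Clock control}
\label{app:clock}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Starting at time zero, divide the interactions into blocks of length $nL$. Let
$\Pi$ be the product, in time order, of the pairwise averaging matrices of the
control interactions in a block. Call the block \emph{good} if:
\begin{itemize}
\item[(i)] the largest clock grows by at most $6L$;
\item[(ii)] every agent initiates at least $L/4$ interactions of each type;
\item[(iii)] $\|\Pi-n^{-1}\1\1^\top\|\le e^{-L/8}$.
\end{itemize}
A control interaction raises $\sum_le^{c_l}$ by at most $(2e-1)(e^{c_i}+e^{c_j})$.
The expectation of this sum therefore grows by a factor of at most $1+5/n$ per
step, and (i) fails with probability at most $ne^{-L}$. By Chernoff's bound, (ii)
fails with probability at most $2ne^{-L/16}$. For a zero-sum vector, one step
multiplies the expected squared norm by $1-1/(2(n-1))$. Thus
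$\E\|\Pi-n^{-1}\1\1^\top\|_F^2\le ne^{-L/2}$, and (iii) fails with probability at
most $ne^{-L/4}$.

The epochs up to $L$ occupy at most $A_0L^2$ clock values, for an absolute integer
$A_0$. Let $\mathcal G_L$ be the event that the first $4A_0L$ blocks are good. It
has the stated probability and depends only on the stated data. Assume that it
holds.

By (ii), every clock gains at least $L/4$ per block, so all agents finish epoch
$L$ within these blocks, that is, by parallel time $4A_0L^2$. Since
$e^{-L/8}<1/n$, condition (iii) makes all entries of $\Pi$ positive. Each block
therefore contains a time-ordered chain of control interactions from any agent to
any other. So the smallest clock at the end of a block is at least the largest
clock at its start. With (i), this bounds all clock differences by $12L$.

Consider a stage $[u,u+20\nu L)$ of epoch $L$, and let the largest clock first
reach $u$ in block $b$. All clocks are at least $u$ after block $b+1$. After block
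$b+1+\nu$ they are still below $u+6L(\nu+2)\le u+18\nu L$. Thus
\begin{equation}\label{eq:full}
 \text{all agents are in the stage throughout $\nu$ consecutive good blocks.}
\end{equation}
With (ii), this proves the second assertion.

For the first stage of $\Mean$, regard an agent as holding its input before it
enters, and its exit value after it leaves. In each coordinate, averaging
preserves the sum and does not increase the Euclidean deviation from the mean. The
block in \eqref{eq:full} multiplies that deviation by at most $e^{-L/8}$. All exit
values therefore have error at most
$e^{-L/8}\sqrt n\max_i|v_i|_\infty\le\eta\max_i|v_i|_\infty$. In the second stage,
the block in \eqref{eq:full} delivers the entrywise maximum of these values to
every agent.
\end{proof}

\section{Convergence and rate of \Cooled{}}
\label{app:upper}

Translate the configuration so that $\bar p=0$. Constants may depend on
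$d,\lambda,\sigma_0$ and $a$, and $n$ is sufficiently large. Put
$h=(a+3)\log(nL)$. Let $\kappa\in(0,1]$ be a small constant, chosen below; the
constants in Lemma~\ref{lem:sample} do not depend on it. Let $L_0$ be the least
power of two above $C_0\log n$. If $C_0$ is large, every $L\ge L_0$ satisfies
$h\le\kappa L$ and $\eta\le1/n$.

Fix an epoch $L\ge L_0$. Condition on all interaction types, all initiators, and
the responders of control interactions, and suppose that $\mathcal G_L$ holds.
This fixes the clocks and the number of samples that each agent takes in each
round. The responders and readings of measurement interactions remain
independent, and each responder is uniform among the other agents.

When an agent samples, its responder is in the same or an adjacent stage, by
Lemma~\ref{lem:clock}. Because of the idle stage, the responder holds its vector
$w_j$ of the current round. These vectors depend only on the perturbations $g$
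drawn so far and on the samples of earlier rounds of the epoch. Given them, the
samples of the current round are independent.

\subsection{One round}

For a round of weight $\nu$, define
\[
 M=\avg_ip_iw_i^\top,\qquad e_{ij}=\rho_{ij}^2-|w_i-w_j|^2,\qquad
 E=\max_{i,j}|e_{ij}|,
\]
\[
 u_i=y_i-M^\top p_i,\qquad
 \zeta=(E+\sigma)\sqrt{\frac h{\nu L}}+\frac En+\eta.
\]

\begin{lemma}[Sampling estimate]\label{lem:sample}
Suppose that $\max_i|z_i|\le2$ at the start of a round. Given the vectors $w_i$,
with probability $1-O(ne^{-h})$,
\begin{equation}\label{eq:accurate}
 \max_i|u_i|+\|\Gamma-M^\top M\|\le C\zeta,\qquad
 \|\avg_ip_iu_i^\top\|\le C\Bigl(\sqrt{\frac h{nL}}+\frac1n\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $|w_i|\le7$, $\bar w=O(\eta)$ and $E=O(1)$. Put $S=\avg_jw_jw_j^\top$ and
$f_i=-\frac12\avg_je_{ij}w_j$. Expanding both squared distances gives
\[
 f_i=M^\top p_i-Sw_i+\tfrac12\bigl(|w_i|^2-|p_i|^2\bigr)\bar w+b,
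\]
where $b$ does not depend on $i$. Hence
\begin{equation}\label{eq:identity}
 f_i-\bar f=M^\top p_i-Sw_i+O(\eta).
\end{equation}
Since $e_{ii}=0$, each sample of agent $i$ has mean
$\frac n{n-1}f_i=f_i+O(E/n)$. By \eqref{eq:noise}, its centred coordinates satisfy
the hypothesis of Lemma~\ref{lem:bernstein} with $B=O(E+\sigma)$.

Let $\xi_i=r_i-\E r_i$, an average of $N_i\ge\nu L/4$ centred samples. Each entry
of $\avg_ip_i\xi_i^\top$ is a weighted sum of all the centred samples, in which a
sample of agent $i$ has weight at most $1/(nN_i)$ in absolute value. These weights
satisfy $|\alpha|_2^2\le4/(nL)$ and $|\alpha|_\infty\le4/(nL)$. As $h\le L$,
Lemma~\ref{lem:bernstein} gives, with probability $1-O(ne^{-h})$,
\[
 \max_i|\xi_i|\le C(E+\sigma)\sqrt{\frac h{\nu L}},\qquad
 \|\avg_ip_i\xi_i^\top\|\le C\sqrt{\frac h{nL}}.
\]
On this event all inputs to $\Mean$ are $O(1)$, so its errors are $O(\eta)$. By
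\eqref{eq:identity},
\[
 u_i=\xi_i-\bar\xi+O(E/n+\eta).
\]
The term $\bar\xi$ does not contribute to $\avg_ip_iu_i^\top$, because $\bar p=0$.
Finally, $\avg_iw_iy_i^\top=M^\top M+\avg_iw_iu_i^\top$. These facts give
\eqref{eq:accurate}.
\end{proof}

Call a round \emph{accurate} if it starts with $\max_i|z_i|\le2$ and satisfies
\eqref{eq:accurate}.

\begin{lemma}[One-round estimate]\label{lem:round}
If $\kappa$ is small enough, every accurate round has the following properties.
\begin{enumerate}
\item[(a)] $\max_i|z_i^+|\le2$.
\item[(b)] If $\smin(M)\ge\tau$, then $\max_i|z_i^+-Qp_i|\le C\zeta$ for some
orthogonal $Q$.
\item[(c)] $\smin\bigl(\avg_ip_i(z_i^+)^\top\bigr)\ge
\frac\lambda2\min\{\smin(M)/\tau,1\}-\mu/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\zeta=O(\sqrt\kappa+1/n)$. The function $\phi$ is Lipschitz and bounded
by $1/\tau$. It has the same Lipschitz constant on symmetric matrices in the
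Frobenius norm, as one sees by writing $\phi(A)-\phi(B)$ in an eigenbasis of $A$
on the left and of $B$ on the right. Therefore
\[
 z_i^+=\phi(M^\top M)M^\top p_i+O(\zeta).
\]
The singular values of $\phi(M^\top M)M^\top$ are $s/\max\{s,\tau\}$, where $s$
runs over those of $M$. They are at most 1, and they all equal 1 if
$\smin(M)\ge\tau$. This proves (a) and (b).

For (c), write
\[
 \avg_ip_i(z_i^+)^\top=\Sigma M\phi(\Gamma)+(\avg_ip_iu_i^\top)\phi(\Gamma).
\]
The last term has norm at most $C\tau^{-1}(\sqrt{\kappa/n}+1/n)\le\mu/\sqrt n$. We
may assume that $\|\Gamma-M^\top M\|\le\tau^2$. Then $\Gamma\succeq-\tau^2I$, and so
\[
 \phi(\Gamma)^{-2}\preceq\Gamma+2\tau^2I\preceq M^\top M+3\tau^2I.
\]
It follows that $M\phi(\Gamma)^2M^\top\succeq M(M^\top M+3\tau^2I)^{-1}M^\top$.
With $s=\smin(M)$, this gives
\[
 \smin(M\phi(\Gamma))\ge\frac s{\sqrt{s^2+3\tau^2}}\ge\frac12\min\{s/\tau,1\}.
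\]
The bound $\Sigma\succeq\lambda I$ completes the proof.
\end{proof}

An epoch starts from $z=0$ and has at most $3L$ rounds. By part (a) and
Lemma~\ref{lem:sample}, all its rounds are accurate with probability
$1-O(nLe^{-h})$.

\subsection{Hot rounds}

\begin{lemma}[Amplification]\label{lem:escape}
The probability that all rounds are accurate but some cold round has
$\smin(M)<\tau$ is at most $\sqrt n\,(3/4)^{L-1}$.
\end{lemma}

\begin{proof}
Let $M_r$ be the matrix $M$ of round $r$. All agents subtract the same vector in
step 1, and $\bar p=0$. Hence
\[
 M_{r+1}=\avg_ip_i(z_i^+)^\top+\Xi,\qquad \Xi=\avg_ip_ig_i^\top,
\]
where $z^+$ is the output of round $r$ and $g$ is the fresh perturbation of round
$r+1$. We always have $\|\Xi\|\le\beta\sqrt d=\lambda/8$ and $\E\|\Xi\|_F^2\le1/(64n)$.

If round $r$ is accurate and $\smin(M_r)\ge\tau$, then Lemma~\ref{lem:round}(c)
gives $\smin(M_{r+1})\ge\lambda/2-\mu-\lambda/8\ge\tau$. So it suffices to reach
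the level $\tau$ in one of the $L$ hot rounds.

We first claim that, for a hot perturbation and any fixed $d\times d$ matrix $A$,
\begin{equation}\label{eq:anti}
 \Pp\bigl(\smin(A+\Xi)\le2\mu/\sqrt n\bigr)\le1/2.
\end{equation}
On this event, some column of $A+\Xi$ lies within $2\mu\sqrt{d/n}$ of the span of
the others. The columns are independent. Condition on all but one, and choose a
unit vector $v$ orthogonal to them. The component of the remaining column along
$v$ is a constant plus a sum of random signs with weights
$\alpha_i=\beta\langle v,p_i\rangle/n$. Here $|\alpha|_2\ge\beta\sqrt{\lambda/n}$
and $|\alpha|_\infty\le\beta/n$. By Lemma~\ref{lem:smallball} and a union bound
over the columns, the probability in \eqref{eq:anti} is at most
\[
 \frac{2\mu d^{3/2}}{\beta\sqrt\lambda}+\frac{2d}{\sqrt{\lambda n}}
 =\frac14+\frac{2d}{\sqrt{\lambda n}}\le\frac12.
\]

Put $\omega_r=\sqrt n\,\smin(M_r)/\mu$. Let $\Psi_r=1/\max\{\omega_r,1\}$ if all
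rounds before $r$ are accurate and have $\smin(M)<\tau$, and let $\Psi_r=0$
otherwise. For $r<L$, condition on the first $r$ rounds. We show that
$\Psi_{r+1}$ has conditional mean at most $\frac34\Psi_r$. We may assume that
these rounds are accurate and have $\smin(M)<\tau$, since otherwise
$\Psi_{r+1}=0$.

If $\omega_r<1$, the bound follows from \eqref{eq:anti}. If $\omega_r\ge1$, then
Lemma~\ref{lem:round}(c) and $\lambda/(2\tau)=4/\mu$ give
\[
 \omega_{r+1}\ge\frac{4\omega_r}\mu-1-\frac{\sqrt n\,\|\Xi\|}\mu.
\]
As $\mu\le1$, this is at least $2\omega_r$ unless $\sqrt n\,\|\Xi\|>\omega_r$. The
latter event has probability at most $1/(64\omega_r^2)$. The conditional mean is
thus at most $1/(2\omega_r)+1/(64\omega_r^2)\le\frac34\Psi_r$.

It follows that $\E\Psi_L\le(3/4)^{L-1}$. If all hot rounds are accurate and have
$\smin(M)<\tau$, then $\omega_L\le\sqrt n$, so $\Psi_L\ge n^{-1/2}$. Markov's
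inequality finishes the proof.
\end{proof}

\subsection{Cold rounds and the common frame}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call epoch $L$ \emph{successful} if $\mathcal G_L$ holds, all its rounds are
accurate, and $\smin(M)\ge\tau$ in all its cold rounds. For $L\ge L_0$ and large
$C_0$, the probability of failure is at most
\begin{equation}\label{eq:failure}
 O(nLe^{-L/16})+O(nLe^{-h})+\sqrt n\,(3/4)^{L-1}\le n^{-a}L^{-1}.
\end{equation}

Let $\err(z)=\min_Q\max_i|z_i-Qp_i|$, where $Q$ ranges over orthogonal matrices.
In a cold round of a successful epoch we have $w_i-w_j=z_i-z_j$, and hence
$E\le12\err(z)$. For small $\kappa$ and large $n$, Lemma~\ref{lem:round}(b) gives
\[
 \err(z^+)\le\tfrac14\err(z)+C\Bigl(\sigma\sqrt{\frac h{\nu L}}+\eta\Bigr).
\]
The cold rounds start with $\err(z)\le3$. After the $L$ rounds of weight 1, the
error is $O(\sigma\sqrt{h/L}+\eta)$. Each later round doubles $\nu$. Since
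$\sqrt2/4<1/2$, induction keeps the error at $O(\sigma\sqrt{h/(\nu L)}+\eta)$. The
last round has $\nu=L$, so the epoch ends with $\err(z)=O(\varepsilon_L)$, where
\[
 \varepsilon_L=\frac{\sigma\sqrt{\log(nL)}}L+e^{-L/16}.
\]
All agents use the same orthogonal matrix in \eqref{eq:publish}, whatever the old
labels are. The published labels are therefore $Q_Lp_i+O(\varepsilon_L)$, where
$Q_L=\Omega Q'$ and $Q'$ is an orthogonal matrix attaining $\err(z)$.

Suppose that epoch $L/2\ge L_0$ was also successful. Then
$G=Q_{L/2}\Sigma Q'^\top+O(\varepsilon_{L/2})$. The map
$G\mapsto G(G^\top G)^{-1/2}$ is smooth on invertible matrices, and hence
Lipschitz on the compact set of matrices with singular values in $[\lambda/2,2]$.
It sends $Q_{L/2}\Sigma Q'^\top$ to $Q_{L/2}Q'^\top$. Hence
\[
 \|Q_L-Q_{L/2}\|=O(\varepsilon_{L/2}).
\]
Moreover $\varepsilon_{2L}\le\frac34\varepsilon_L$. If all epochs from some
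$L\ge L_0$ onwards are successful, the frames therefore converge to an orthogonal
matrix $Q_\infty$. Every label published by agent $i$ in epoch $L$ or later is
then within $O(\varepsilon_L)$ of $Q_\infty p_i$.

The bounds \eqref{eq:failure} are summable over powers of two. By Borel--Cantelli,
only finitely many epochs fail, which proves convergence with probability 1. With
probability at least $1-n^{-a}$, no epoch $L\ge L_0$ fails. On this event, given
$k\ge4A_0L_0^2$, let $L$ be the largest power of two with $4A_0L^2\le k$. By
Appendix~\ref{app:clock}, every label at parallel time $k$ was published in epoch
$L$ or later. Since $L=\Theta(\sqrt k)$, this proves \eqref{eq:rate}. The time
bound for accuracy $\varepsilon$ follows by substitution.
\end{proof}

\section{Optimality of the error rate}
\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Form a base configuration by placing $\lfloor n/(2d)\rfloor$ agents at each of the
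$2d$ points at distance $1/2$ from the origin on the coordinate axes. Place the
remaining agents at the origin. The covariance is $(1/(4d)-o(1))I$. Put
$\delta=\frac s4\sqrt{\log n/k}\le\frac14$. For $i=2,\ldots,n$, obtain $p^{(i)}$ by
moving agent $i$ a distance $\delta$ directly away from agent 1, in any direction
if they coincide. The centroid and covariance change by $O(1/n)$, so each
$p^{(i)}$ is $\lambda$-spread.

In $p^{(i)}$, the range $\rho_{1i}$ exceeds its base value by $\delta$, and the
other ranges from agent 1 are unchanged. Labels with largest error below
$\delta/4$ give all ranges to within less than $\delta/2$, and so identify $i$.

The labels are a function of the pairs, coins and readings. Agent $i$ has $2k$
interactions in expectation, and the mean of each of its readings moves by at most
$\delta$. The Kullback--Leibler divergence of these data under $p^{(i)}$ from
their law under the base configuration is therefore at most
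$2k\delta^2/(2s^2)=(\log n)/16$. For uniform $i$, Fano's inequality bounds the
probability of identifying $i$ by
\[
 \frac{(\log n)/16+\log2}{\log(n-1)}\le\frac12.
\]
For some $i$, the largest error is thus at least $\delta/4$ with probability at
least $1/2$.
\end{proof}

\section{Exact labels on the line}
\label{app:line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Run \Cooled{}, treating its labels $x_i$ as internal registers. Append two stages
to each epoch, after \eqref{eq:publish}. The first has weight
$\nu=\lceil80/\lambda^2\rceil$, and agent $i$ enters it with $v_i=0$. In a control
interaction with $|x_i-x_j|\ge\lambda/8$, the agents apply
\[
 v_i\leftarrow\max\{v_i,\ v_j-\operatorname{sign}(x_j-x_i)\rho_{ij}\}
\]
and the symmetric update for $j$. The second stage spreads $\max_jv_j$, as in
$\Mean$. Agent $i$ then publishes $v_i-\max_jv_j$. The extra stages only change
the constant $A_0$ in the earlier proofs.

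In a successful epoch $L\ge L_0$ we have $|x_i-Q_Lp_i|\le\lambda/32$, with
$Q_L\in\{-1,1\}$. Every update therefore uses the true signed displacement
$Q_L(p_j-p_i)$, and replaces the two offsets $v_i-Q_Lp_i$ and $v_j-Q_Lp_j$ by
their maximum. Call a pair \emph{far} if $\rho_{ij}\ge\lambda/4$. All far pairs
pass the test $|x_i-x_j|\ge\lambda/8$. We show that they spread the largest offset
to every agent.

Take $\bar p=0$. Then $\avg_i\max\{p_i,0\}=\frac12\avg_i|p_i|\ge\lambda/2$, and
likewise for $-p$. Hence each of the sets $A_\pm=\{i:\pm p_i\ge\lambda/4\}$ has at
least $\lambda n/4$ members. Every agent is far from all members of one of these
sets, and every pair in $A_+\times A_-$ is far.

For a zero-sum vector $f$, let $\mathcal E$ be the sum of $(f_i-f_j)^2$ over
ordered far pairs, and let $f_\pm$ be the mean of $f$ on $A_\pm$. By Jensen's
inequality,
\[
 \sum_i\min_\pm(f_i-f_\pm)^2\le\frac{4\mathcal E}{\lambda n},\qquad
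 (f_+-f_-)^2\le\frac{16\mathcal E}{\lambda^2n^2}.
\]
Consequently $|f|^2\le\sum_i(f_i-f_+)^2\le40\mathcal E/(\lambda^2n)$. If we
average $f$ only along far control interactions, one step lowers $|f|^2$ in
expectation by $\mathcal E/(4n(n-1))\ge\lambda^2|f|^2/(160n)$. Over $\nu$ blocks,
the expected squared norm is multiplied by at most $e^{-L/2}$.

The argument for condition (iii) in Appendix~\ref{app:clock} now applies. Except
with probability $O(nLe^{-L/4})$, every run of $\nu$ consecutive blocks among the
first $4A_0L$ contains a chain of far control interactions from any agent to any
other. Add this requirement to the definition of success; the bound
\eqref{eq:failure} still holds. By \eqref{eq:full}, all offsets then become equal,
and the epoch publishes the exact labels
\[
 Q_Lp_i-\max_jQ_Lp_j.
\]
Consecutive successful epochs have the same sign $Q_L$, since their signs differ
by $O(\varepsilon_{L_0})=o(1)$. They therefore publish identical labels. With
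probability 1 only finitely many epochs fail. With probability at least
$1-n^{-a}$ none fails from $L_0$ onwards, and epoch $L_0$ ends by parallel time
$O(\log^2n)$.
\end{proof}

\end{document}
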